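\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\prefix}{\sqsubseteq}
\newcommand{\strings}{\{0,1\}^*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{{\bf Optimal Constructive Gales Exist\\ at Some Noncomputable Exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hitchcock (2002) proved that gales define constructive dimension and obtained constructive gales that are optimal in a weak sense. When $t$ is computable, it is known that no constructive $t$-gale is multiplicatively optimal among the constructive $t$-gales. We show that nonzero gales with this property do exist for a dense set of noncomputable exponents $t$. It suffices that $t$ be left-c.e.\ and satisfy a logarithmic strengthening of nonspeedability. Conversely, the exponent of such a gale must be left-c.e., nonspeedable, and not Martin-L\"of random.
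\end{abstract}

\section{Introduction}

Much of algorithmic information theory depends on objects that dominate, up to a constant factor, all other objects of their kind. Lutz's first account of constructive dimension \cite{LutzICALP} asserted that there are constructive gales with this property. The argument turned out to be faulty. Lutz \cite{LutzDISS} rebuilt the theory on supergales and asked whether gales give the same dimension and whether optimal constructive gales exist.

Hitchcock \cite{Hitchcock} and, independently, Fenner \cite{Fenner} answered the first question affirmatively. Toward the second, Hitchcock obtained, for computable $r<t$, a constructive $t$-gale that succeeds wherever a constructive $r$-supergale does. He pointed out that this compares success sets rather than capital, and that it loses something in the exponent. Downey, Griffiths, and LaForte \cite{DGL} later showed that there is no multiplicatively optimal constructive martingale. Their theorem transfers to $t$-gales for every computable $t$, so it may appear to close the matter.

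The definition of constructive dimension, however, ranges over all real exponents. We prove that for a dense set of exponents $t$, a single nonzero constructive $t$-gale multiplicatively dominates every constructive $t$-gale. The competitors here are gales, not supergales, and nothing is lost in the exponent. To our knowledge, these are the first examples of such gales.

Existence depends on how $t$ can be approached from below. We may take $0<t<1$. A nonzero constructive $t$-gale exists only if $t$ is the limit of a computable increasing sequence of rationals $(q_k)$. For such a $t$, consider the fraction $(q_{k+1}-q_k)/(t-q_k)$ of the remaining distance that is covered in one step. An optimal gale exists if, for some $\epsilon>0$, this fraction is $O(\log^{-\epsilon}(1/(t-q_k)))$ for every such sequence. An optimal gale can exist only if the fraction tends to $0$ for every such sequence, that is, only if $t$ is nonspeedable in the sense of Merkle and Titov \cite{MT}. We also prove that there is no optimal gale at any Martin-L\"of random exponent. Chaitin's $\Omega$ is random and nonspeedable, so the rate in the sufficient condition cannot simply be dropped.

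Merkle and Titov asked whether a left-c.e.\ real can be both nonspeedable and nonrandom. By our lower bounds, the exponent of any optimal gale is such a real. The question was answered by H\"olzl and Janicki \cite{HJ}, and their examples supply our exponents.

\section{Preliminaries}

We write $\lambda$ for the empty string, $|w|$ for the length of $w\in\strings$, and $\prefix$ for the prefix relation. The symbol $\log$ denotes the binary logarithm, and $\ell(y)=\log(2/y)$ for $0<y\le1$. A function $d:\strings\to[0,\infty)$ is {\em constructive} if it is lower semicomputable. A {\em measure} is a function $\mu:\strings\to[0,\infty)$ with $\mu(w)=\mu(w0)+\mu(w1)$ for all $w$. Its {\em mass} is $\mu(\lambda)$. We write $\chi_u$ for the measure of mass $1$ concentrated on the sequence $u0^\infty$.

An {\em approximation} of a real $t>0$ is a computable, strictly increasing sequence of positive rationals with limit $t$. A real is {\em left-c.e.} if it is the limit of a computable nondecreasing sequence of rationals.

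We use two standard facts about a Martin-L\"of random real \cite{DH}. It belongs to only finitely many terms of any computable sequence of finite unions of rational intervals with summable Lebesgue measures. Also, its binary expansion belongs to no effectively closed null set. We need one further result, the Solovay completeness of random left-c.e.\ reals.

\begin{theorem}[Ku\v{c}era and Slaman \cite{KS}]\label{th:KS}
Let $(t_s)$ be an approximation of a Martin-L\"of random real $t$. For every left-c.e.\ real $\beta$ there is a computable sequence of rationals $\beta_s<\beta$ with $\beta-\beta_s=O(t-t_s)$.
\end{theorem}

\section{Gales and Their Exponents}

\begin{definition}
Let $t\ge0$. A function $d:\strings\to[0,\infty)$ is a {\em $t$-gale} if $d(w0)+d(w1)=2^td(w)$ for all $w$, and a {\em $t$-supergale} if $d(w0)+d(w1)\le2^td(w)$ for all $w$. The set $S^\infty[d]$ consists of the infinite sequences on whose prefixes $d$ is unbounded.
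\end{definition}

Thus $d$ is a $t$-gale exactly when $2^{-t|w|}d(w)$ is a measure.

\begin{definition}
An {\em optimal $t$-gale} is a constructive $t$-gale $D$, not identically zero, such that every constructive $t$-gale $d$ satisfies $D\ge\alpha d$ for some $\alpha>0$.
\end{definition}

The following results describe the situation at computable exponents.

\begin{theorem}[Hitchcock \cite{Hitchcock}]\label{th:hitchcock}
If $0\le r<t$ are computable, then some constructive $t$-gale $d'$ satisfies $S^\infty[d]\subseteq S^\infty[d']$ for every constructive $r$-supergale $d$.
\end{theorem}

\begin{theorem}[Downey, Griffiths, and LaForte \cite{DGL}]\label{th:DGL}
There is no optimal $1$-gale.
\end{theorem}

\begin{remark}
If $q$ is computable and $t,t+q\ge0$, then multiplication by $2^{q|w|}$ is an order-preserving bijection from the constructive $t$-gales to the constructive $(t+q)$-gales. Theorem \ref{th:DGL} therefore covers all computable exponents. For the same reason, we lose nothing by assuming {\em from now on that $0<t<1$}.
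\end{remark}

The next observation is analogous to those of Staiger \cite{Staiger} about the exponents of computable gales and supergales.

\begin{lemma}\label{le:leftce}
There is a nonzero constructive $t$-gale if and only if $t$ is left-c.e.
\end{lemma}
\begin{proof}
If $t$ is left-c.e., take $2^{(t-1)|w|}$. Conversely, scale a nonzero constructive $t$-gale $d$ by a rational so that $0<d(\lambda)\le1$. Since $\sum_{|w|=n}d(w)=2^{tn}d(\lambda)$, we have
$2^t=\sup_{n\ge1}\big(\sum_{|w|=n}d(w)\big)^{1/n}$. Hence $2^t$ and $t$ are left-c.e.
\end{proof}

We classify left-c.e.\ exponents by the steps of their approximations. The first notion below is from \cite{MT}. The second is due to Hertling and Janicki, and we state it in the form given in \cite{HJ} for left-c.e.\ reals. The third is introduced here.

\begin{definition}
Let $t$ be left-c.e.
\begin{enumerate}
\item $t$ is {\em nonspeedable} if $(q_{k+1}-q_k)/(t-q_k)\to0$ for every approximation $(q_k)$ of $t$. Otherwise $t$ is {\em speedable}.
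\item $t$ is {\em nearly computable} if it has an approximation such that, for each computable subsequence $(q_k)$, the differences $q_{k+1}-q_k$ tend to $0$ with a computable modulus of convergence.
\item $t$ is {\em logarithmically nonspeedable} if there is an $\epsilon>0$ such that every approximation $(q_k)$ of $t$ satisfies
\begin{equation}\label{eq:log}
\frac{q_{k+1}-q_k}{t-q_k}=O\big(\ell(t-q_k)^{-\epsilon}\big).
\end{equation}
The implied constant may depend on the approximation.
\end{enumerate}
\end{definition}

These properties are invariant under rational translation, and the third implies the first. If $t$ is nonspeedable, then every approximation has $(t-q_{k+1})/(t-q_k)\to1$, and consequently
\begin{equation}\label{eq:slow}
t-q_k\ge2^{-k}\quad\text{for all sufficiently large }k.
\end{equation}

\begin{theorem}[Merkle and Titov \cite{MT}; implicit in \cite{BL}]\label{th:MT}
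Every Martin-L\"of random left-c.e.\ real is nonspeedable.
\end{theorem}

\begin{theorem}[H\"olzl and Janicki \cite{HJ}; see also \cite{HeJ}]\label{th:HJ}
There is a left-c.e.\ real that is nearly computable and nonspeedable.
\end{theorem}

We next show that the value of $\epsilon$ in \eqref{eq:log} is immaterial. For fixed $p,k>0$ and positive quantities $\delta,T$ with $T\to0$,
\begin{equation}\label{eq:calc}
\delta=O\big(T\ell(T)^{-p}\big)\quad\text{implies}\quad
\delta\,\ell(\delta)^k=O\big(T\ell(T)^{k-p}\big).
\end{equation}
This holds because $y\ell(y)^k$ is increasing near $0$ and $\ell(CT\ell(T)^{-p})\sim\ell(T)$ for each constant $C>0$.

\begin{lemma}\label{le:boost}
Suppose that, for some $\epsilon>0$, the real $t$ has an approximation all of whose computable subsequences satisfy \eqref{eq:log}. Let $(a_s)$ and $(b_s)$ be computable sequences of rationals with $0\le a_s<b_s<t$, where $(a_s)$ is nondecreasing with limit $t$. Then for every $p>0$,
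\begin{equation}\label{eq:boost}
\frac{b_s-a_s}{t-a_s}=O\big(\ell(t-a_s)^{-p}\big).
\end{equation}
In particular, $t$ is logarithmically nonspeedable.
\end{lemma}
\begin{proof}
We may take $\epsilon$ rational. Choose a computable subsequence $(r_j)$ of the given approximation such that $r_{j+1}\ge b_s$ whenever $a_s<r_j$. This is possible because, given $r_j$, we can list the finitely many such $s$. For large $s$, let $j$ satisfy $r_{j-1}\le a_s<r_j$. Then $b_s-a_s\le r_{j+1}-r_{j-1}$. By \eqref{eq:log}, the quantities $t-r_{j-1}$, $t-a_s$, and $t-r_j$ are asymptotically equal. Applying \eqref{eq:log} to the two steps from $r_{j-1}$ to $r_{j+1}$ gives \eqref{eq:boost} for $p=\epsilon$.

Now suppose that \eqref{eq:boost} holds for a rational $p$ and all admissible pairs of sequences. Given one pair, put $\delta_s=b_s-a_s$ and $T_s=t-a_s$. Compute rationals $L_s$ with $\ell(\delta_s)^p/2\le L_s\le\ell(\delta_s)^p$. By \eqref{eq:calc}, $\delta_sL_s=O(T_s)$. So for a small enough rational $c>0$, we have $b'_s=a_s+c\delta_sL_s<t$ for all $s$. Applying \eqref{eq:boost} to $(a_s)$ and $(b'_s)$ gives $\delta_sL_s=O(T_s\ell(T_s)^{-p})$. Since $L_s\ge\ell(T_s)^p/2$, we obtain \eqref{eq:boost} with $2p$ in place of $p$. Iteration gives all $p$.

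For the last assertion, take $a_s=q_s$ and $b_s=q_{s+1}$.
\end{proof}

\begin{lemma}\label{le:nearly}
If a left-c.e.\ real $t$ is nearly computable and nonspeedable, then it is logarithmically nonspeedable.
\end{lemma}
\begin{proof}
Let $(q_k)$ be a computable subsequence of an approximation witnessing near computability. There is a computable increasing $f$ such that $q_{k+1}-q_k<4^{-n}$ for $k\ge f(n)$. By \eqref{eq:slow}, applied to $(q_{f(n+1)})_n$, we have $t-q_{f(n+1)}\ge2^{-n}$ for large $n$. For such $n$ and $f(n)\le k<f(n+1)$, it follows that $q_{k+1}-q_k<(t-q_k)^2$. Thus \eqref{eq:log} holds with $\epsilon=1$, and Lemma \ref{le:boost} applies.
\end{proof}

\section{The Existence of Optimal Gales}

\begin{theorem}\label{th:exist}
If $t\in(0,1)$ is left-c.e.\ and logarithmically nonspeedable, then there is an optimal $t$-gale.
\end{theorem}

We would like to add together all constructive $t$-gales. The difficulty is that a program for a gale may stall. A gale that imitates the program must place its capital anyway, and the program may later resume and bet elsewhere. However, each improvement in our lower bound for $t$ creates new capital. We will use it to move weight gradually from obsolete bets to current ones.

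Fix an approximation $(t_s)$ of $t$. We first describe gales by sequences of finite objects. Call a measure {\em simple} if it is a finite combination of the $\chi_u$ with nonnegative rational coefficients.

\begin{definition}
A {\em ladder} is a finite or infinite sequence $(q_0,\nu_0),(q_1,\nu_1),\ldots$ such that
\begin{enumerate}
\item $0=q_0<q_1<\cdots$ are rationals less than $t$;
\item each $\nu_k$ is a simple measure of mass at most $1$, and $\nu_0=0$;
\item the $q_k$-gales $g_k(w)=2^{q_k|w|}\nu_k(w)$ satisfy $g_0\le g_1\le\cdots$.
\end{enumerate}
\end{definition}

The condition $g_k\le g_{k+1}$ is decidable. Indeed, let $N$ bound the lengths of the strings $u$ occurring in $\nu_k$ and $\nu_{k+1}$. Both measures are concentrated on sequences that are zero after the first $N$ bits, so the inequality at length $N$ implies it at all greater lengths. What remains is a finite number of comparisons between algebraic numbers.

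\begin{lemma}\label{le:ladder}
Let $t$ be nonspeedable and let $d$ be a constructive $t$-gale with $d(\lambda)\le1$. There is a computable infinite ladder with $q_k\to t$ and $\lim_kg_k\ge d/10$.
\end{lemma}
\begin{proof}
Let $d_s$ be computable nondecreasing rational approximations to $d$. Put $N_k=k2^{k+1}$ and $\eta_k=2^{-N_k-k}$. Search for stages $s_0<s_1<\cdots$ and simple measures $\rho_k$ such that, with $r_k=t_{s_k}$ and $h_k(w)=2^{r_k|w|}\rho_k(w)$,
$$|h_k(w)-d_{s_k}(w)|<\eta_k\quad\text{whenever }|w|\le N_k.$$
Each search ends because $d$ is a gale: one may take $s_k$ large and obtain $\rho_k$ by approximating the coefficients of $\sum_{|u|=N_k}2^{-tN_k}d(u)\chi_u$. Note that $\rho_k(\lambda)\le2$ and that $h_k\to d$ pointwise.

By \eqref{eq:slow} there is a $k_1$ such that $t-r_k\ge2^{-k}$ for all $k\ge k_1$. We can therefore compute $k_1<k_2<\cdots$ with $r_{k_{i+1}}-r_{k_i}\ge2^{-k_i-1}$. The simple measure
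$$\kappa_k=2^{-k}\rho_k+2\eta_k\sum_{|u|=N_k}\chi_u$$
has mass at most $2^{2-k}$. For $k=k_i$, $k'=k_{i+1}$, and all $w$, we have
\begin{equation}\label{eq:rung}
h_k(w)\le h_{k'}(w)+2^{r_{k'}|w|}\kappa_k(w).
\end{equation}
If $|w|\le N_k$, this follows from $h_k(w)\le h_{k'}(w)+2\eta_k$ and $\kappa_k(w)\ge2\eta_k$. If $|w|>N_k$, it follows from $(r_{k'}-r_k)|w|\ge k$ and $\kappa_k\ge2^{-k}\rho_k$.

For $i\ge1$ set $q_i=r_{k_i}$ and $\nu_i=\frac1{10}\big(\rho_{k_i}+\sum_{1\le j<i}\kappa_{k_j}\big)$. These measures have mass at most $1$, and \eqref{eq:rung} gives $g_i\le g_{i+1}$. Finally, $g_i\ge h_{k_i}/10$.
\end{proof}

\begin{lemma}\label{le:interp}
From two consecutive terms of a ladder and a rational $\sigma\in[q_k,q_{k+1}]$, one can compute a $\sigma$-gale $g^\sigma$ in such a way that $g^\sigma$ is nondecreasing in $\sigma$, $g^{q_k}=g_k$, and $g^{q_{k+1}}=g_{k+1}$.
\end{lemma}
\begin{proof}
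Define $g^\sigma(\lambda)$ by linear interpolation. For each $w$, let $\pi(w0),\pi(w1)\ge0$ have sum $1$ and be proportional to the two differences $g_{k+1}(wb)-g_k(wb)$, $b\in\{0,1\}$. If both differences vanish, which is decidable, use $1/2$ for each. Put
$$g^\sigma(wb)=g_k(wb)+\pi(wb)\big(2^\sigma g^\sigma(w)-2^{q_k}g_k(w)\big).$$
Summing over $b$ gives the gale equation. Monotonicity and the values at the endpoints follow by induction on $|w|$, and they imply nonnegativity.
\end{proof}

A ladder thus determines a nondecreasing family $g^\sigma$, with $g^\sigma(\lambda)\le1$, for all rationals $\sigma\ge0$ that it reaches. For $\tau\ge\sigma$, the function $2^{(\tau-\sigma)|w|}g^\sigma(w)$ is a $\tau$-gale that is at least $g^\sigma$.

\begin{proof}[Proof of Theorem \ref{th:exist}]
For each program $e$ and starting stage $s_0\in\N$ we build a constructive $t$-gale $G=G^{e,s_0}$ with $G(\lambda)\le1$.

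\medskip\noindent{\em Construction.}
At stage $s$, run $e$ for $s$ steps and read its outputs as $(q_1,\nu_1),(q_2,\nu_2),\ldots$. Place $(0,0)$ in front, and keep the longest initial segment that is a ladder with all exponents less than $t_s$. Let $Q_s$ be its last exponent. Then $(Q_s)$ is computable and nondecreasing, $0\le Q_s<t_s$, and $g^\sigma$ is available at stage $s$ for every rational $\sigma\in[0,Q_s]$.

We divide the stages from $s_0$ onward into phases. Let $W(x)=x\lceil\ell(x)\rceil^2$. If phase $j$ starts at stage $s_j$, put $a_j=t_{s_j}$, and for $s\ge s_j$ define
$$x_j(s)=\max_{s_j\le r\le s}(t_r-Q_r),\qquad \psi_j(s)=t_s-x_j(s).$$
Let $s_{j+1}$ be the least $s>s_j$ such that
\begin{equation}\label{eq:phase}
t_s-a_j\ge W(x_j(s)).
\end{equation}
Phase $j$ consists of the stages $s_j,\ldots,s_{j+1}$, or of all $s\ge s_j$ if there is no such stage.

We have $\psi_j(s_j)=Q_{s_j}$, $\psi_j(s)\le Q_s$, and
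$$\psi_j(s+1)=\min\{\psi_j(s)+t_{s+1}-t_s,\;Q_{s+1}\}\ge\psi_j(s).$$
As $x_j(s)$ is also nondecreasing, the $t_s$-gales
$$F_{j,s}(w)=2^{x_j(s)|w|}g^{\psi_j(s)}(w)$$
are nondecreasing in $s$. If phase $j$ ends, write $x_j=x_j(s_{j+1})$ and $\sigma_j=\psi_j(s_{j+1})=a_{j+1}-x_j$. Then $Q_{s_j}\le\sigma_j\le Q_{s_{j+1}}$. In particular,
\begin{equation}\label{eq:front}
F_{j,s}\ge g^{Q_{s_j}}\ge g^{\sigma_i}\qquad(i<j).
\end{equation}

Define recursively
$$M_j(\tau)=1-\sum_{i<j}\frac{c_i}{\tau-\sigma_i}\quad(a_j\le\tau\le t),\qquad c_j=x_jM_j(a_{j+1}).$$
Then $M_0=1$ and $M_{j+1}(a_{j+1})=0$. By induction, each $c_j$ is nonnegative and each $M_j$ is nondecreasing with values in $[0,1]$. For $s$ in phase $j$, let
\begin{equation}\label{eq:G}
G_s(w)=\sum_{i<j}\frac{c_i}{t_s-\sigma_i}\,2^{(t_s-\sigma_i)|w|}g^{\sigma_i}(w)+M_j(t_s)F_{j,s}(w).
\end{equation}
The choice of $c_j$ makes the formulas for phases $j$ and $j+1$ agree at $s=s_{j+1}$. Each $G_s$ is a convex combination of $t_s$-gales with initial value at most $1$, and it is computable uniformly in $e$, $s_0$, and $s$.

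\medskip\noindent{\em The limit is a constructive $t$-gale.}
Let $s<s'$ lie in phase $j$. Fix $w$, and put $n=|w|$, $y_i=t_s-\sigma_i$, and $y'_i=t_{s'}-\sigma_i$. By \eqref{eq:front}, the last term of \eqref{eq:G} increases from $s$ to $s'$ by at least
$$\big(M_j(t_{s'})-M_j(t_s)\big)F_{j,s'}(w)\ge\sum_{i<j}c_i\Big(\frac1{y_i}-\frac1{y'_i}\Big)g^{\sigma_i}(w).$$
Hence
$$G_{s'}(w)-G_s(w)\ge\sum_{i<j}c_i\,g^{\sigma_i}(w)\left(\frac{2^{ny'_i}-1}{y'_i}-\frac{2^{ny_i}-1}{y_i}\right)\ge0,$$
since $(2^{ny}-1)/y$ is nondecreasing for $y>0$ by convexity. Also $G_s(w)\le2^{|w|}$. So $G=\lim_sG_s$ is finite and constructive, uniformly in $e$ and $s_0$. Passing to the limit in the gale equation shows that $G$ is a $t$-gale with $G(\lambda)\le1$. This holds whatever the program $e$ does.

\medskip\noindent{\em Domination.}
Suppose that $e$ lists an infinite ladder with $q_k\to t$, so that $Q_s\to t$. Lemma \ref{le:boost} gives
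$$t_s-Q_s=O\big((t-Q_s)\ell(t-Q_s)^{-3}\big).$$
Therefore $t-Q_s\sim t-t_s$, and $W(t_s-Q_s)=o(t-t_s)$ by \eqref{eq:calc}. Choose $s_0$ so that $W(t_s-Q_s)\le(t-t_s)/2$ for all $s\ge s_0$. Each $x_j(s)$ equals $t_r-Q_r$ for some $r\ge s_j$, so $W(x_j(s))\le(t-a_j)/2$. It follows from \eqref{eq:phase} that every phase ends.

Thus $(a_j)$ is an approximation of $t$. With $T_j=t-a_j$, nonspeedability gives $T_{j+1}/T_j\to1$. By \eqref{eq:phase}, $x_j\ell(x_j)^2\le T_j-T_{j+1}$. In particular $x_j\le T_j$, so $\ell(x_j)\ge\ell(T_j)$. The numbers
$$\theta_j=\frac{x_j}{t-\sigma_j}=\frac{x_j}{T_{j+1}+x_j}<1$$
therefore satisfy
$$\theta_j=O\left(\frac{T_j-T_{j+1}}{T_j\ell(T_j)^2}\right)=O\left(\int_{T_{j+1}}^{T_j}\frac{dy}{y\ell(y)^2}\right).$$
The integral over $(0,1]$ converges, so $\alpha=\prod_j(1-\theta_j)$ is positive. Moreover,
$$M_{j+1}(t)=M_j(t)-\theta_jM_j(a_{j+1})\ge(1-\theta_j)M_j(t),$$
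so $M_j(t)\ge\alpha$ for all $j$.

Fix $j$. At any stage $s\ge s_j$, the terms of $G_s$ with index $i<j$ have total weight $1-M_j(t_s)$. Every other gale in the convex combination is at least $g^{Q_{s_j}}$. Hence $G_s\ge M_j(t_s)g^{Q_{s_j}}$. Letting first $s$ and then $j$ tend to infinity gives $G\ge\alpha\lim_kg_k$.

Finally, put $D=\sum_{e,s_0}2^{-e-s_0}G^{e,s_0}$. This is a constructive $t$-gale. By Lemma \ref{le:ladder} and the preceding paragraph, it dominates a positive multiple of each constructive $t$-gale. It is nonzero by Lemma \ref{le:leftce}.
\end{proof}

The resulting gales also retain the optimality of Theorem \ref{th:hitchcock}, for all smaller exponents at once.

\begin{corollary}\label{co:dense}
For a dense set of $t\in(0,1)$ there is an optimal $t$-gale $D$. It satisfies $S^\infty[d]\subseteq S^\infty[D]$ for every $r<t$ and every constructive $r$-supergale $d$.
\end{corollary}
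\begin{proof}
Apply Lemma \ref{le:nearly} and Theorem \ref{th:exist} to the rational translates in $(0,1)$ of the real in Theorem \ref{th:HJ}. Given $r$ and $d$, choose rationals $r',r''$ with $r<r'<r''<t$. Since $d$ is an $r'$-supergale, Theorem \ref{th:hitchcock} gives a constructive $r''$-gale $d'$ with $S^\infty[d]\subseteq S^\infty[d']$. Now $D$ dominates a positive multiple of the constructive $t$-gale $2^{(t-r'')|w|}d'(w)\ge d'(w)$.
\end{proof}

\section{The Limits of Optimality}

\begin{theorem}\label{th:lower}
If $t\in(0,1)$ and there is an optimal $t$-gale, then $t$ is left-c.e., nonspeedable, and not Martin-L\"of random.
\end{theorem}

As in the usual proof of Theorem \ref{th:DGL}, we wait for a gale to place its capital and then bet where it is light. The additional task is to compare the capital that the two gales receive from later increases of the exponent.

Fix an approximation $(t_s)$ of $t$ and a constructive $t$-gale $D$ with $D(\lambda)\le1$. Let $\mu(w)=2^{-t|w|}D(w)$. Take computable, nonnegative, nondecreasing rational approximations $D_s$ to $D$. By passing to a computable subsequence of the $D_s$, while keeping $(t_s)$ fixed, we arrange that
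\begin{equation}\label{eq:settled}
\sum_{|u|=k}D_s(wu)\ge2^{t_sk}D_s(w)\quad\text{whenever }|w|+k\le s.
\end{equation}
Every sufficiently late approximation to $D$ meets these finitely many conditions. They are trivial if $k=0$ or $D(w)=0$, and otherwise they hold strictly for $D$ itself.

Put $\Delta_s(w)=2^{-t|w|}(D(w)-D_s(w))$. For $|w|+k\le s$, \eqref{eq:settled} gives
\begin{equation}\label{eq:late}
\begin{split}
\sum_{|u|=k}\Delta_s(wu)&\le\mu(w)-2^{-k(t-t_s)}\big(\mu(w)-\Delta_s(w)\big)\\
&\le\Delta_s(w)+(\ln2)\,k(t-t_s)\mu(w).
\end{split}
\end{equation}

We now define a competitor to $D$. It has two parameters. The first is a computable sequence $n_1,n_2,\ldots\ge2$ of powers of two. Set
$$m_i=4\log n_i,\qquad N_i=\sum_{j=1}^i(n_j+m_j),\qquad\Gamma_i=\{kn_i^{-2}\mid k\in\N\}\cap[0,t).$$
The sets $\Gamma_i$ are uniformly computably enumerable, and $|\Gamma_i|\le n_i^2$. The second parameter is a partial computable function $s(i,a)\ge N_i$ that is defined for all $a\in\Gamma_i$ and is nondecreasing in $a$.

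For $a\in\Gamma_i$, let $v_{i,a}$ be the first string $v$ of length $m_i$ that minimizes $\sum_{|u|=N_i-m_i}D_{s(i,a)}(uv)$. By averaging,
\begin{equation}\label{eq:light}
2^{-tN_i}\sum_{|u|=N_i-m_i}D_{s(i,a)}(uv_{i,a})\le2^{-m_i}=n_i^{-4}.
\end{equation}
Define $p_{i,a}$, for $a\in\Gamma_i$, by
$$2^{n_it}p_{i,a}=\begin{cases}2^{n_i\min\{t,\,n_i^{-2}\}}&\text{if }a=0,\\ 2^{n_i\min\{t,\,a+n_i^{-2}\}}-2^{n_ia}&\text{if }a>0.\end{cases}$$
The sums telescope, giving $\sum_ap_{i,a}=1$ and $\sum_{a\ge b}p_{i,a}=1-2^{-n_i(t-b)}$ for $0<b\in\Gamma_i$. Let $\nu$ be the distribution of an infinite concatenation of independent blocks, where block $i$ is $0^{n_i}v_{i,a}$ with $a$ drawn according to $p_{i,a}$.

The $t$-gale $d(w)=2^{t|w|}\nu(w)$ is constructive. To see this, cut $w$ at the block boundaries. Then $d(w)$ is a product of factors $2^{t|u|}\Pr[u\prefix\text{block }i]$. If $|u|\le n_i$, the factor is $2^{t|u|}$ when $u$ consists of zeros and is $0$ otherwise. If $|u|>n_i$, it is
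$$2^{t(|u|-n_i)}\sum_{a\in\Gamma_i,\ u\prefix0^{n_i}v_{i,a}}2^{n_it}p_{i,a}.$$
In both cases it is uniformly left-c.e.

Write $R(w)=D(w)/d(w)=\mu(w)/\nu(w)$ when $\nu(w)>0$. If $D$ is optimal, then $\inf R>0$ for every choice of the parameters.

\begin{lemma}\label{le:step}
Let $|w|\le N_{i-1}$, $\nu(w)>0$, and $0<b\in\Gamma_i$. Put $s=s(i,b)$ and $P=1-2^{-n_i(t-b)}$. Then $w$ has an extension $w'$ of length $N_i$ with $\nu(w')>0$ and
\begin{equation}\label{eq:step}
R(w')\le\frac{(\ln2)N_i(t-t_s)}{P}\,R(w)+\frac{n_i^{-2}+\Delta_s(w)}{P\,\nu(w)}.
\end{equation}
If $|w|=N_{i-1}$ and $b=\max\Gamma_i$, then also $\nu(w')\ge P\nu(w)$.
\end{lemma}
\begin{proof}
Let $E$ be the set of extensions of $w$ of length $N_i$ that end in some $v_{i,a}$ with $a\ge b$. By independence of the blocks, $\sum_{z\in E}\nu(z)\ge P\nu(w)$. For $z\in E$ ending in such a $v_{i,a}$, we have
$$\mu(z)\le2^{-tN_i}D_{s(i,a)}(z)+\Delta_s(z),$$
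because $s\le s(i,a)$. Summing and using \eqref{eq:light} and \eqref{eq:late} gives
$$\sum_{z\in E}\mu(z)\le n_i^{-2}+\Delta_s(w)+(\ln2)N_i(t-t_s)\mu(w).$$
Some $w'\in E$ with $\nu(w')>0$ has $R(w')$ at most the ratio of the two sums, which proves \eqref{eq:step}. Under the additional hypotheses, $w0^{n_i}v_{i,b}$ is the only member of $E$ on which $\nu$ is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $D$ be an optimal $t$-gale, scaled so that $D(\lambda)\le1$. By Lemma \ref{le:leftce}, $t$ is left-c.e. We use the estimate
\begin{equation}\label{eq:exp}
1-2^{-x}\ge(\ln2)\,x(1-x)\qquad(0\le x\le1).
\end{equation}

\medskip\noindent{\em Speedable exponents.}
Suppose that $t$ is speedable. Choose $(t_s)$ and $\rho\in(0,1)$ so that $t-t_{k+1}\le\rho(t-t_k)$ for infinitely many $k$. Let $K\ge2$ be a power of two with $\rho'=\rho(1-1/K)^{-2}<1$. Take $n_i=K^i$, and let $s(i,a)$ be the least $s\ge N_i$ with $t_s>a$. Note that $N_i/n_i\to(1-1/K)^{-1}$.

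Fix $w$ with $\nu(w)>0$, and let $k\to\infty$ through the indices above. Choose $i$ with
$$K^{-2}<n_i(t-t_k)\le K^{-1},$$
and let $b$ be the least multiple of $n_i^{-2}$ with $b\ge t_k$. Since $n_i^{-2}=o(t-t_k)$, we have $t-b\sim t-t_k$. Thus Lemma \ref{le:step} applies for large $k$. Its stage $s$ satisfies $t_s>b\ge t_k$, so $t-t_s\le\rho(t-t_k)$.

By \eqref{eq:exp}, $P\ge(\ln2)n_i(t-b)(1-1/K)$. So the coefficient of $R(w)$ in \eqref{eq:step} is at most $\rho'+o(1)$. The last term of \eqref{eq:step} tends to $0$, because $P$ is bounded away from $0$ and $\Delta_s(w)\to0$. Hence $\inf R\le\rho'R(w)$. As $w$ was arbitrary, $\inf R=0$, a contradiction.

\medskip\noindent{\em Random exponents.}
Suppose that $t$ is Martin-L\"of random, and fix any approximation $(t_s)$. By Theorem \ref{th:KS}, we may choose the $D_s$ late enough that, in addition to \eqref{eq:settled},
\begin{equation}\label{eq:root}
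\Delta_s(\lambda)=O(t-t_s).
\end{equation}
Take $n_i=2^{8^i}$ and $\gamma_i=1/(i\lceil\log(i+1)\rceil^2)$. Then $\gamma_in_i\ge2$, the series $\sum_i\gamma_i$ converges, and $\sum_i\gamma_i\ln(1/\gamma_i)$ diverges. Let $u_i$ be the fractional part of $n_i^2t$. We claim that
\begin{equation}\label{eq:digits}
u_i>\gamma_i\ \text{ for all large }i,\qquad\text{and}\qquad\sum_i\frac{\gamma_i}{u_i}=\infty.
\end{equation}
The reals in $[0,1]$ that violate the $i$th inequality form a finite union of rational intervals of measure $\gamma_i$. This proves the first assertion.

For the second, let $U_i=1+\lfloor n_iu_i\rfloor$ and $X_i=\min\{1,\gamma_in_i/U_i\}$, so that $X_i\le\gamma_i/u_i$. The integer $U_i$ is determined by the binary digits of $t$ in positions $2\cdot8^i+1,\ldots,3\cdot8^i$. If the digits are instead fair coin tosses, the $U_i$ are independent and uniform on $\{1,\ldots,n_i\}$, and
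$$\mathbb{E}X_i\ge\gamma_i\sum_{k=\lceil\gamma_in_i\rceil}^{n_i}\frac1k\ge\gamma_i\ln\frac1{2\gamma_i}.$$
Independent variables in $[0,1]$ whose expectations have infinite sum have infinite sum almost surely. For each integer $C$, the condition $\sum_iX_i\le C$ therefore defines an effectively closed null set, which $t$ avoids. This proves \eqref{eq:digits}.

Let $b_i=\max\Gamma_i=t-u_in_i^{-2}$. Fix $i_0$ such that $u_i>\gamma_i$ and $b_i>0$ for all $i\ge i_0$. For $i<i_0$ put $s(i,a)=N_i$. For $i\ge i_0$, let $s(i,a)$ be the least $s\ge N_i$ with
$$t_s>a+\gamma_in_i^{-2}.$$
This stage exists for every $a\in\Gamma_i$, since $b_i+\gamma_in_i^{-2}<t$.

Start with any $w_{i_0-1}$ of length $N_{i_0-1}$ with $\nu(w_{i_0-1})>0$. For $i\ge i_0$, obtain $w_i$ by applying Lemma \ref{le:step} to $w_{i-1}$ and $b_i$. In this application,
$$t-t_s\le(u_i-\gamma_i)n_i^{-2},\qquad
P\ge(\ln2)\frac{u_i}{n_i}\Big(1-\frac1{n_i}\Big)\ge\frac{\gamma_i}{2n_i}\ge n_i^{-2}.$$
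Since $N_i=n_i(1+O(n_i^{-1/2}))$, the coefficient of $R(w_{i-1})$ in \eqref{eq:step} is at most $1-\gamma_i/u_i+O(n_i^{-1/2})$.

It remains to bound the last term of \eqref{eq:step}. The final assertion of Lemma \ref{le:step} gives, for a constant $c>0$,
$$\nu(w_{i-1})\ge c\prod_{j<i}n_j^{-2}\ge c\,n_i^{-2/7}.$$
By \eqref{eq:late} at the empty string and \eqref{eq:root},
$$\Delta_s(w_{i-1})\le\Delta_s(\lambda)+N_{i-1}(t-t_s)=O(n_i^{1/8-2}).$$
So the last term is $O(n_i^{1/8+2/7-1}/\gamma_i)=O(n_i^{-1/2})$. Because $\inf R>0$, it can be absorbed into the first term, and we obtain
$$R(w_i)\le\Big(1-\frac{\gamma_i}{u_i}+O(n_i^{-1/2})\Big)R(w_{i-1}).$$
By \eqref{eq:digits} and the convergence of $\sum_in_i^{-1/2}$, it follows that $R(w_i)\to0$, a contradiction.
\end{proof}

For nearly computable exponents, the necessary and sufficient conditions coincide.

\begin{corollary}
Let $t\in(0,1)$ be left-c.e.\ and nearly computable. There is an optimal $t$-gale if and only if $t$ is nonspeedable.
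\end{corollary}
\begin{proof}
Combine Lemma \ref{le:nearly} with Theorems \ref{th:exist} and \ref{th:lower}.
\end{proof}

By Theorems \ref{th:MT} and \ref{th:lower}, this equivalence fails at every random left-c.e.\ exponent. In particular, the word ``logarithmically'' cannot be deleted from Theorem \ref{th:exist}. We leave two questions open.
\begin{enumerate}
\item Which nonspeedable, nonrandom left-c.e.\ reals are exponents of optimal gales? We have not shown that \eqref{eq:log} is necessary.
\item Theorem \ref{th:lower} concerns multiplicative domination. If $t$ is left-c.e.\ and random, is there still one constructive $t$-gale whose success set contains those of all constructive $t$-gales?
\end{enumerate}

\end{document}
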